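\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newcommand{\bR}{\mathbb R}
\newcommand{\bp}{\mathbf p}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\p}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}

\title{Control problems with few auxiliary variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pontryagin's Lagrangian makes a control system with $N$ unknowns variational by adding $N$ auxiliary variables. We ask how many are needed if the Lagrangian may have any order and may depend on time, but not on derivatives of the $M$ controls. The Lagrangian must reproduce the state equations, the adjoint equations and the control gradient of the Pontryagin function, for smooth controls and near a prescribed compact set of jets. For a first order system whose control set is embedded in the space of velocities, one auxiliary variable is enough, whatever $N$ is. For a generic first order system, near a point where the controls act with maximal rank, the least number is exactly $\min\{\lceil N/2\rceil,\max\{1,M-N+1\}\}$. For systems of any order with $2M<N$ and with a convex embedded control set, one variable is again enough, and the Lagrangian then returns the whole Pontryagin function.
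\end{abstract}
\maketitle

\section{Introduction}

In \cite{CGS}, Cardin, Giannotti and Spiro developed a maximum principle for systems governed by the Euler-Lagrange equations of a controlled Lagrangian of higher order. One of their motivations is economy in auxiliary variables. For a system
\begin{equation}\label{sys}
\frac{d^rx}{dt^r}=f\Big(t,x,\dots,\frac{d^{r-1}x}{dt^{r-1}},u\Big),\qquad x\in\bR^N,\quad u\in K\subset\bR^M,
\end{equation}
the classical method introduces $(2r-1)N$ new unknowns, while a Lagrangian of order $r$ needs only $N$ multipliers. In particular, their controlled pendulum, where $N=1$, is solved with a single auxiliary variable.

This suggests a question. {\it If the order of the Lagrangian may be raised at will, how far can the number of auxiliary variables be lowered?}

We count the auxiliary variables of the time dependent Lagrangians that are equivalent to Pontryagin's one near a compact set of jets of smooth solutions (Definition \ref{def}). For generic first order systems we find the exact local number at the points where $\p f/\p u$ has maximal rank. It is $1$ as long as $M\le N$, grows by one with each further control, and stops at $\lceil N/2\rceil$. For higher order systems our answer is partial: one variable is enough if $2M<N$ and $f$ embeds a convex control set.

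To our knowledge, all earlier Lagrangians of this kind for a general system \eqref{sys} have at least $N$ auxiliary variables. The device of one multiplier for each equation goes back, in mechanics, to Bateman \cite{Ba}. It is the one used in \cite{CS,CGS}, in the sequel \cite{CGS2} and, for second order systems, in \cite{LM,KL}. Other works address neighbouring problems. Acharya and Ginster \cite{AG} obtain the first order optimality conditions from a dual functional of $2N+M$ unknowns. Fliess, Join and Koseleff \cite{FJK} derive stationarity equations without multipliers, and observe that a differential primitive element condenses them into one equation. Their equations concern the extremals, and do not provide a Lagrangian for the motion under a prescribed control. Finally, an uncontrolled first order system of even dimension has a local Lagrangian built from its general solution (see \cite{GK}). For a control system, that Lagrangian would depend on the past history of the control.

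Sect.\ \ref{S2} describes the method and the results, and Sect.\ \ref{S3} collects the algebraic tools. Sect.\ \ref{S4} defines the Lagrangians under study and reduces their construction to a linear problem. For first order systems, the upper bounds are proved in Sect.\ \ref{S5} and the lower bound in Sect.\ \ref{S6}. Sect.\ \ref{S7} treats higher order systems and the maximum principle, and Sect.\ \ref{S8} contains two examples.

\section{An overview of the method and of the results}\label{S2}

\subsection{What the auxiliary variables are for}
Throughout, $f$ is smooth on $\bR\times\bR^{Nr}\times\bR^M$, the set $K$ is compact and $N,M,r\ge1$. We write $x_{(j)}$ for the $j$-th derivative of $x$ and put
\begin{equation}
e:=x_{(r)}-f,\qquad L_P:=p\cdot e,\qquad \cH:=p\cdot f .
\end{equation}
Following \cite{CGS}, to a controlled Lagrangian $L$ and a jet of a curve we attach the function $\cP(\omega):=-L|_{u=\omega}$ of the control value $\omega$. The Lagrangian $L_P$ has two properties:
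\begin{itemize}
\item[(1)] its Euler-Lagrange equations are the state and adjoint equations, which together we call the {\it Pontryagin system};
\item[(2)] along their solutions, $\p\cP/\p u=\p\cH/\p u$.
\end{itemize}
These give the Principle of Minimal Labour of \cite{CS,CGS} without its corrective term. We require the same two properties, up to a change of the auxiliary variables, of any substitute for $L_P$.

Merely asking for the right curves $x(t)$ would make the question trivial. Indeed, the Euler-Lagrange equation of $z|e|^2+z^3/3$ with respect to $z$ is $|e|^2+z^2=0$. This forces $e=0$, but all information on the adjoint variables is lost.

\subsection{A road map}
The constructions with one auxiliary variable have three steps.
\begin{itemize}
\item[(a)] For a rapidly rotating vector $b$, the scalar $z=b\cdot p$ and its derivatives determine $p$ along the solutions. We substitute the resulting expression $p=\Pi$ into $L_P$. This is not enough, because varying $z$ returns only one scalar consequence of the $N$ state equations.
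\item[(b)] We allow corrections that are quadratic in the equations, as in the method of augmented Lagrangians \cite{He}. They preserve the true solutions and property (2). We show that a correction removes the unwanted solutions nearby as soon as it does so for the linearised equations.
\item[(c)] We find such a correction. The difficulty is that a controlled Lagrangian may not contain derivatives of $u$, so that $e$ may not be differentiated.
\end{itemize}

\subsection{Main results}
We say that a map of $u$ {\it embeds} $K$ if it is injective on $K$ and its differential is injective at each point of $K$. The Lagrangians below replace $L_P$ near any prescribed compact set of jets of smooth solutions. Thus one Lagrangian serves, on the whole interval $[0,T]$, any family of solutions that is bounded in $C^\infty$.

\medskip\noindent{\bf First order systems} (Theorem \ref{one}, Proposition \ref{half}). {\it Let $r=1$. If $u\mapsto f(t,x,u)$ embeds $K$ for all $(t,x)$, one auxiliary variable suffices. With no hypothesis on $f$, $\lceil N/2\rceil$ suffice.}

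\medskip\noindent{\bf The exact number} (Theorem \ref{exact}). {\it Let $r=1$ and let $f$ be generic. Near any point where $\p f/\p u$ has maximal rank, the least number of auxiliary variables is
\begin{equation}\label{nu}
\nu(N,M):=\min\big\{\lceil N/2\rceil,\ \max\{1,\,M-N+1\}\big\}.
\end{equation}}

\noindent{\bf Systems of any order} (Theorem \ref{higher}). {\it Let $2M<N$, let $K$ be convex and let $u\mapsto f$ embed $K$. Then one auxiliary variable suffices, and the Lagrangian can be chosen so that maximising $\cP$ on $K$ is exactly Pontryagin's maximum condition.}

\section{Preliminaries}\label{S3}

\subsection{Notation and conventions}
A {\it controlled Lagrangian} in the unknowns $q$ is a smooth function of $t$, of finitely many $q_{(j)}$ and of $u$, but not of the derivatives of $u$. Its Euler-Lagrange expressions are
$$E(L)=\sum_j(-D)^j\frac{\p L}{\p q_{(j)}},$$
where the total derivative $D$ acts also on $u$. They are therefore the variational equations of $\int L(t,q_{(j)},u(t))\,dt$ for a prescribed smooth curve $u(t)$. In \cite[Sect.\ 3.2]{CGS} and in \cite{CGS2}, the control is instead held constant in the total derivative. The two conventions agree for $L_P$ when $r=1$, but not in general, and all our statements refer to the variational one.

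Let $n=Nr$ and $X=(x_{(0)},\dots,x_{(r-1)})\in\bR^n$. The linearisation of \eqref{sys} in first order form is the operator $\nabla=D-A$ given by
$$\nabla\Xi=\Big(D\Xi_0-\Xi_1,\ \dots,\ D\Xi_{r-2}-\Xi_{r-1},\ D\Xi_{r-1}-\sum_{j<r}f_{x_{(j)}}\Xi_j\Big).$$
A star denotes the formal adjoint, and $\nabla^\dagger:=-\nabla^*=D+A^T$. For $\bp=(\bp_0,\dots,\bp_{r-1})$ with $\bp_{r-1}=p$, the equation $\nabla^\dagger\bp=0$ reads
$$D\bp_j+\bp_{j-1}+f_{x_{(j)}}^Tp=0,\qquad 0\le j<r,\qquad \bp_{-1}:=0 .$$
The equations with $j\ge1$ express $\bp$ through $p$, and the one with $j=0$ is then the Euler-Lagrange equation of $L_P$ with respect to $x$. Hence the space $\cE$ of infinite jets of solutions of the Pontryagin system has coordinates $(t,X,\bp,u_{(0)},u_{(1)},\dots)$. We give it the product topology.

We denote by $\cC$ a non-empty compact subset of $\cE$ on which $t\in[0,T]$ and $u\in K$. A function on a jet space always depends smoothly on finitely many coordinates. Let $\cR$ be the algebra of germs along $\cC$ of functions on $\cE$. For a tuple $g$ of functions, $[g]$ is the ideal generated by the components of all the $D^jg$.

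\subsection{Linear operators}
An {\it operator} is a matrix with entries in the ring $\cR[D]$. We say that some linear equations {\it imply} others if the latter are obtained from the former by applying an operator.

\begin{lem}\label{square}
A square operator with a left inverse is invertible.
\end{lem}
\begin{proof}
Let $U$ be $k\times k$ and $VU=1$, with $V$ of order $a$. At any point near $\cC$, the $k(l+1)$ linear forms $D^j(U\eta)_i$, $j\le l$, span a space containing all the $D^j\eta_i$ with $j\le l-a$. So they satisfy at most $ka$ independent linear relations. Now $(1-UV)U=0$. Suppose that $1-UV$ has a non-zero row $W$, of order $a'$. At a point where its leading coefficient is non-zero, the rows $D^jW$, $j\le l-a'$, give $l-a'+1$ independent relations. This is impossible for large $l$.
\end{proof}

\subsection{Cyclic vectors}
In this subsection $\nabla=D-A$, where $A$ is any $n\times n$ matrix of germs along a compact set of jets. A vector $c$ is {\it cyclic} if $c,\nabla c,\dots,\nabla^{n-1}c$ is a basis at each point of that set. We then denote the dual basis by $\gamma_0,\dots,\gamma_{n-1}$ and put
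$$c^\vee:=\gamma_{n-1},\qquad Pz:=\sum_{j<n}\gamma_jD^jz,\qquad Fz:=D^nz-\nabla^nc\cdot Pz .$$
The operator $F$ is monic of order $n$. The next lemma is the classical reduction of a linear system to a scalar equation (on cyclic vectors, see \cite{Ka}).

\begin{lem}\label{cyc}
Let $c$ be cyclic.
\begin{itemize}
\item[(i)] $c\cdot Pz=z$ and $\nabla^\dagger Pz=c^\vee Fz$. If $\nabla^\dagger\bp=0$ and $z=c\cdot\bp$, then $D^jz=\nabla^jc\cdot\bp$ for all $j$, so that $\bp=Pz$ and $Fz=0$.
\item[(ii)] The equations $\nabla\Xi=c\,\phi$ and $c^\vee\cdot\Xi=0$ imply $\Xi=0$ and $\phi=0$.
\end{itemize}
\end{lem}
\begin{proof}
For any $\bp$ we have $\nabla^jc\cdot\nabla^\dagger\bp=D(\nabla^jc\cdot\bp)-\nabla^{j+1}c\cdot\bp$. For $\bp=Pz$ the right hand side is $0$ if $j<n-1$ and is $Fz$ if $j=n-1$. The same identity gives the rest of (i).

For (ii), write $\Xi=\sum\phi_j\nabla^jc$, so that $\phi_{n-1}=0$. For $1\le j\le n-1$, the component of $\nabla\Xi=c\,\phi$ along $\nabla^jc$ is $D\phi_j+\phi_{j-1}=0$. Hence all $\phi_j$ vanish, and so does $\phi$.
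\end{proof}

We need vectors that are cyclic on the whole of $\cC$, and we obtain them by fast rotation. Fix a skew-symmetric $N\times N$ matrix $\Omega$ with distinct eigenvalues. We take it block diagonal with $2\times2$ blocks, preceded by a zero if $N$ is odd. Fix $c_0\in\bR^N$ such that $c_0,\Omega c_0,\dots,\Omega^{N-1}c_0$ is a basis. For a large parameter $\kappa$, put
$$R:=\exp(\kappa t\,\Omega),\qquad D_\kappa:=\kappa^{-1}D .$$
A family $h$ of elements of $\cR$ is called $O(\kappa^{-a})$ if, for every $j$, the functions $\kappa^aD_\kappa^jh$ are bounded on $\cC$ uniformly for large $\kappa$. Fixed elements of $\cR$ and the entries of $R$ are $O(1)$. By the Leibniz rule, the usual rules for products and for inverses of matrices apply.

\begin{lem}\label{rot}
Let $S$ be a family of invertible matrices such that
$$S^{-1}\circ\kappa^{-1}\nabla\circ S=D_\kappa+\Lambda+O(\kappa^{-1}),$$
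where $\Lambda$ is a constant matrix. Let $a$ be a constant vector such that $a,\Lambda a,\dots,\Lambda^{n-1}a$ is a basis. Then any $c=S(a+O(\kappa^{-1}))$ satisfies $\nabla^jc=\kappa^jS(\Lambda^ja+O(\kappa^{-1}))$, and is cyclic for large $\kappa$.
\end{lem}
\begin{proof}
The formula follows by induction on $j$, since $D_\kappa$ kills constants and preserves $O(\kappa^{-1})$. The determinant of the vectors $\kappa^{-j}S^{-1}\nabla^jc$, $j<n$, thus tends to a non-zero constant uniformly on $\cC$.
\end{proof}

\section{Lagrangians representing the Pontryagin system}\label{S4}

\subsection{The definition}
A tuple $Y\in\cR^m$ defines a map $\iota$ from a neighbourhood of $\cC$ in $\cE$ to the space of jets of curves $(x,y,u)$, with $y\in\bR^m$. It keeps $t$ and the jets of $x$ and $u$, and sets $y_{(j)}=D^jY$. Let $\cF$ be the algebra of germs along $\iota(\cC)$ of functions on this jet space. The pull-back $\iota^*:\cF\to\cR$ commutes with $D$.

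\begin{definition}\label{def}
A controlled Lagrangian $L\in\cF$ in the unknowns $q=(x,y)$ {\it represents the Pontryagin system along $\cC$ with $m$ auxiliary variables} if
\begin{itemize}
\item[(1)] $\iota^*$ is surjective and its kernel is $[E(L)]$;
\item[(2)] $\iota^*(\p L/\p u)=-\p\cH/\p u$.
\end{itemize}
\end{definition}

Condition (1) says that $p=\iota^*\Pi$ for some $\Pi$, and that the substitutions $y=Y$ and $p=\Pi$ turn each system into linear combinations of the equations of the other and of their derivatives. They are inverse to each other on solutions whose jets, up to some finite order, stay near $\cC$ and $\iota(\cC)$. They change neither $x(t)$ nor $u(t)$.

\subsection{Carrying out step (a) of the road map}\label{stepa}
We say that a smooth map $\psi:\bR^M\to\bR^d$, $d\ge0$, {\it recovers the controls on $\cC$} if
$$(t,X,u)\longmapsto\big(t,X,f(t,X,u),\psi(u)\big)$$
is injective, with injective differential, on the projection of $\cC$. If $u\mapsto f$ embeds $K$, one may take $d=0$.

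Fix such a $\psi$. By compactness, the displayed map embeds a neighbourhood of the projection of $\cC$. A tubular neighbourhood of its image gives a smooth function $\upsilon(t,X,x_{(r)},w)$, with $w\in\bR^d$, such that
\begin{equation}\label{ups}
\upsilon\big(t,X,f(t,X,u),\psi(u)\big)=u\qquad\text{near }\cC .
\end{equation}

Suppose also that $b\in\cR^N$ does not involve $\bp$ and that $c=(0,\dots,0,b)$ is cyclic for $\nabla$. We take the $d+1$ auxiliary variables $y=(w,z)$, with
$$Y=\big(\psi(u),\ b\cdot p\big).$$
Replacing $u_{(j)}$ by $D^j\upsilon$, we regard $A$ and $c$, and hence $P$ and $F$, as having coefficients in $\cF$. Put
$$\Pi:=\text{the last block of }Pz,\qquad\varphi:=Fz,\qquad g:=\big(e,\ w-\psi(u),\ \varphi\big),\qquad I:=[g].$$
By \eqref{ups} and Lemma \ref{cyc}(i), the substitution
\begin{equation}\label{ext}
u_{(j)}\mapsto D^j\upsilon,\qquad\bp\mapsto Pz
\end{equation}
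is a right inverse of $\iota^*$. {\it Coefficients chosen in $\cR$ will always be extended to $\cF$ by \eqref{ext}. Like $\Pi$ and $\varphi$, they then contain neither $u$ nor its derivatives.}

The kernel of $\iota^*$ is $I$. Indeed, the functions $t$, $u_{(j)}$, $X$, $z_{(0)},\dots,z_{(n-1)}$ and $D^jg$, $j\ge0$, are obtained from the jet coordinates by a triangular change, so they are coordinates. By Lemma \ref{cyc}(i), the map $\iota$ sets $D^jg=0$ and $z_{(j)}=\nabla^jc\cdot\bp$ for $j<n$, and the latter is an invertible linear change of $\bp$. The claim follows from Hadamard's lemma.

Let $L_0:=\Pi\cdot e$. It is obtained from $L_P$ by the substitution $(x,p)=(x,\Pi)$. If $\ell$ is the linearisation of this substitution, the chain rule gives
\begin{equation}\label{chain}
E(L_0)=\ell^*\big(E(L_P)|_{p=\Pi}\big).
\end{equation}
The components of $E(L_P)|_{p=\Pi}$ are killed by $\iota^*$, so those of $E(L_0)$ lie in $I$. Clearly $L_0$ satisfies (2) of Definition \ref{def}. Partial derivatives map $I^2$ into $I$, so {\it both facts hold for every $L\in L_0+I^2$.}

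\subsection{Carrying out step (b) of the road map}
For $h\in\cF$ let
$$\delta h:=\sum_j\iota^*\Big(\frac{\p h}{\p q_{(j)}}\Big)D^j\delta q$$
be its linearisation along $\cE$, at fixed control. It belongs to the free $\cR[D]$-module generated by the components of $\xi:=\delta x$, $\delta w$ and $\zeta:=\delta z$, and $\delta Dh=D\delta h$. The last part of the next proof is a Nakayama type argument, in the spirit of the low power theorem of differential algebra \cite{Ri}.

\begin{prop}\label{crit}
Let $L\in L_0+I^2$ contain no derivatives of $u$. If $\delta E(L)=0$ implies $\delta g=0$, then $L$ represents the Pontryagin system along $\cC$.
\end{prop}
\begin{proof}
It remains to show that $I\subset[E(L)]$. Write $E(L)=\cG g$, with $\cG$ a matrix over $\cF[D]$. By hypothesis there is an operator $\cG'$ with
$$\delta g=\cG'\delta E(L)=\cG'(\iota^*\cG)\,\delta g .$$
The components of the $D^j\delta g$ are linearly independent over $\cR$, so $\cG'(\iota^*\cG)=1$. Extend $\cG'$ to $\cF$. Then $\cG'\cG-1$ has coefficients in $I$, and the components of $g-\cG'E(L)$ lie in $I^2$.

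Thus there is an integer $l$ such that, modulo $[E(L)]$, each $g_i$ is a finite sum of terms $h\,D^ag_j\,D^{a'}g_k$ with $h\in\cF$ and $a,a'\le l$. After at most $2l$ differentiations, every term has the same form with $a+a'\le4l$. So one of its two factors is a derivative of $g$ of order at most $2l$. The finite vector $\Gamma=(g,Dg,\dots,D^{2l}g)$ therefore satisfies
$$\Gamma\equiv W\Gamma\mod[E(L)]$$
for a matrix $W$ with entries in $I$. Since $W$ vanishes on $\iota(\cC)$, the matrix $1-W$ is invertible over $\cF$. Hence $\Gamma\equiv0$.
\end{proof}

To apply this criterion, we write $\delta E(L)=\cJ\delta q$. The {\it Jacobi operator} $\cJ$ is self-adjoint (these are the Helmholtz conditions, see \cite[Ch.\ 5]{Ol}). It is therefore determined by the {\it second variation} $\delta q\cdot\cJ\delta q$, taken modulo total derivatives. We write $\simeq$ for equality modulo total derivatives. By \eqref{chain}, the second variation of $L_0$ is that of $L_P$ with $\delta p=\delta\Pi$. The second variation of a product $hh'$, with $h,h'\in I$, is $2\,\delta h\,\delta h'$.

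\section{First order constraints}\label{S5}

In this section and the next, $r=1$. Thus $A=f_x$ and $\bp=p$.

\subsection{Carrying out step (c) of the road map}

\begin{theo}\label{one}
Let $r=1$ and let $\psi:\bR^M\to\bR^d$ recover the controls on $\cC$. Then the Pontryagin system is represented along $\cC$ by a Lagrangian with $d+1$ auxiliary variables. In particular, one auxiliary variable suffices if $u\mapsto f(t,x,u)$ embeds $K$ for all $(t,x)$.

The Lagrangian is defined for all control values, and at the jets in $\iota(\cC)$ it satisfies
\begin{equation}\label{ineq}
\cP(u)=0,\qquad\cP(\omega)\le\cH(\omega)-\cH(u)\quad\text{for all }\omega\in K .
\end{equation}
\end{theo}

\begin{proof}
{\it Choice of the coefficients.} Put $s=\lambda\exp(\lambda t)$ and define the matrices
$$G:=\dot s\Id+s(A+A^T)+\cH_{xx},\qquad\Sigma:=s\Id+\cH_{xu}\,\upsilon_{x_{(1)}}$$
over $\cR$, where $\upsilon_{x_{(1)}}$ is evaluated at $(t,x,f,\psi(u))$. Fix $\lambda$ so large that $G$ is positive definite and $\Sigma$ is invertible on $\cC$. The operator
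$$\widetilde\nabla:=(\Sigma\nabla+G)\circ\Sigma^{-1}$$
has the form $D-\widetilde A$, with $\widetilde A$ independent of $\kappa$.

Both $\nabla$ and $\widetilde\nabla$ satisfy the hypothesis of Lemma \ref{rot} with $S=R$ and $\Lambda=\Omega$. Hence, for large $\kappa$, the vector $b:=Rc_0$ is cyclic for $\nabla$. Since $R$ is orthogonal, the same lemma gives
$$\gamma:=b^\vee=\kappa^{1-N}R\big(a+O(\kappa^{-1})\big),$$
where $a\cdot\Omega^jc_0$ is $0$ for $j<N-1$ and is $1$ for $j=N-1$. The number $\Omega^ia\cdot\Omega^jc_0$ is $0$ for $i+j<N-1$ and is $\pm1$ for $i+j=N-1$. So $a,\Omega a,\dots,\Omega^{N-1}a$ is a basis. By Lemma \ref{rot} again, we can fix $\kappa$ so large that $\gamma$ is cyclic for $\widetilde\nabla$. Let $\beta:=\gamma^\vee$, computed with respect to $\widetilde\nabla$.

\smallskip
{\it The Lagrangian.} Apply Sect.\ \ref{stepa} with this $b$, and define the following functions, whose components lie in $I$:
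$$\theta:=D\Pi+f_x(t,x,u)^T\Pi-s\,e,\qquad\rho:=\beta\cdot\Sigma G^{-1}\theta .$$
We set
\begin{equation}\label{L1}
L:=\Pi\cdot e+\tfrac12\,\theta\cdot G^{-1}\theta+\tfrac12\,\rho^2+\tfrac12\,|w-\psi(u)|^2 .
\end{equation}
Then $L\in L_0+I^2$. The control enters only through $f$, $f_x$ and $\psi$, and is never differentiated. At a jet in $\iota(\cC)$, replacing $u$ by $\omega$ turns the first term into $\cH(u)-\cH(\omega)$. The other terms are non-negative and vanish for $\omega=u$. This proves \eqref{ineq}. It remains to check the hypothesis of Proposition \ref{crit}.

\smallskip
{\it Two expressions for $\delta\theta$.} Let $\pi:=\delta\Pi$ and $\chi:=\pi-s\xi$. Since $\delta e=\nabla\xi$, we have
\begin{equation}\label{th1}
\delta\theta=\nabla^\dagger\pi+\cH_{xx}\xi-s\nabla\xi=\nabla^\dagger\chi+G\xi .
\end{equation}
On the other hand, Lemma \ref{cyc}(i), applied over $\cF$, gives
$$\theta=\gamma\varphi+\big(f_x(t,x,u)-f_x(t,x,\upsilon)\big)^T\Pi-s\,e .$$
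By \eqref{ups}, $\delta\upsilon=\upsilon_{x_{(1)}}\delta e+\upsilon_w\delta w$. Therefore
\begin{equation}\label{th2}
\delta\theta=\gamma\,\delta\varphi-\Sigma\nabla\xi-\cH_{xu}\upsilon_w\,\delta w .
\end{equation}

\smallskip
{\it The Jacobi operator.} The second variation of $L_0$ is
$$-2\,\xi\cdot\nabla^\dagger\pi-\xi\cdot\cH_{xx}\xi\ \simeq\ -2\,\xi\cdot\nabla^\dagger\chi-\xi\cdot G\xi .$$
By \eqref{th1}, adding $\delta\theta\cdot G^{-1}\delta\theta$ cancels both terms on the right. So the second variation of $L$ is
$$\nabla^\dagger\chi\cdot G^{-1}\nabla^\dagger\chi+(\delta\rho)^2+|\delta w|^2 .$$
Let $U$ be the square operator $(\xi,\delta w,\zeta)\mapsto(\chi,\delta\rho,\delta w)$. We have shown that
\begin{equation}\label{jac}
\delta E(L)=U^*\big(-\nabla G^{-1}\nabla^\dagger\chi,\ \delta\rho,\ \delta w\big).
\end{equation}

Put $\eta:=G^{-1}\delta\theta=\xi+G^{-1}\nabla^\dagger\chi$. We claim that the equations
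\begin{equation}\label{three}
\nabla G^{-1}\nabla^\dagger\chi=0,\qquad\delta\rho=0,\qquad\delta w=0
\end{equation}
imply $\eta=0$ and $\delta g=0$. The first one gives $\nabla\eta=\nabla\xi$. Then \eqref{th2} becomes $G\eta+\Sigma\nabla\eta=\gamma\,\delta\varphi$. Hence
$$\widetilde\nabla(\Sigma\eta)=\gamma\,\delta\varphi,\qquad\beta\cdot\Sigma\eta=\delta\rho=0 .$$
Lemma \ref{cyc}(ii) yields $\eta=0$ and $\delta\varphi=0$. Finally $\delta e=\nabla\xi=\nabla\eta=0$, and the claim is proved.

In particular, the equations $\chi=0$, $\delta\rho=0$, $\delta w=0$ imply $\xi=\eta=0$. They then imply $\pi=\chi+s\xi=0$. They also imply $\zeta=b\cdot\pi=0$, because $z=b\cdot\Pi$ and $b$ depends only on $t$. So $U$ has a left inverse, and it is invertible by Lemma \ref{square}. Hence $U^*$ is invertible. By \eqref{jac}, $\delta E(L)=0$ implies \eqref{three}, and therefore $\delta g=0$.
\end{proof}

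\subsection{A bound that does not depend on the controls}

\begin{prop}\label{half}
Let $r=1$. For every $f$ and every $\cC$, the Pontryagin system is represented along $\cC$ by a Lagrangian with $\lceil N/2\rceil$ auxiliary variables.
\end{prop}
\begin{proof}
Write $x=(x',x'',x^0)$, where $x'$ and $x''$ have $\lfloor N/2\rfloor$ components each and $x^0$ has at most one. Split $p$ and $f$ likewise. Applying one time dependent rotation to both $x$ and $p$ preserves $L_P$, $\cH_u$ and Definition \ref{def}. We use the rotation generated by $\kappa(x'',-x',0)$. In the new variables, $\p f'/\p x''-\kappa\Id$ is bounded independently of $\kappa$, for $x$ in a large ball and $(t,u)$ near $[0,T]\times K$. So for large $\kappa$ the map $x''\mapsto f'$ is an injective local diffeomorphism on each slice of that ball.

The Lagrangian $\widehat L:=L_P-D(p''\cdot x'')$ has the same Euler-Lagrange expressions as $L_P$, and contains no derivatives of $p'$ and $x''$. These variables can be eliminated in the usual way. The equation $\widehat L_{p'}=0$ is $x'_{(1)}=f'$, and it is solved by $x''=B(t,x',x^0,x'_{(1)},u)$. The equation $\widehat L_{x''}=0$ is linear in $p'$ with an invertible matrix, so it determines $p'$. Neither solution contains derivatives of $u$.

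Substituting them into $\widehat L$ gives a controlled Lagrangian $\bar L$ in the unknowns $x',x^0,p'',p^0$. Since $\widehat L_{p'}$ and $\widehat L_{x''}$ vanish after the substitution, $E(\bar L)$ and $\bar L_u$ are obtained by substituting into the remaining components of $E(\widehat L)$ and into $\widehat L_u=-\cH_u$. Now take $y=(p'',p^0)$ and
$$L:=\bar L+\tfrac12\,|x''-B|^2 .$$
The Euler-Lagrange expression of $L$ with respect to $x''$ is $x''-B$. Modulo $[x''-B]$, the other ones are $E(\bar L)$, and $L_u=\bar L_u$. So $[E(L)]$ is the ideal of the Pontryagin system with $p'$ eliminated, and both conditions of Definition \ref{def} hold.
\end{proof}

\section{The exact number of auxiliary variables}\label{S6}

When $M>N$, the curve $x(t)$ does not determine the control. The components of $u$ that remain free steer $p$, and this is the source of the lower bound.

\subsection{An obstruction}
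The next lemma is proved by a variant of the argument behind the ruled manifold criterion of Sluis \cite{Sl} and Rouchon \cite{Ro}; see also \cite{Po}. A curve is called {\it regular} if its velocity never vanishes.

\begin{lem}\label{ruled}
Consider a system $\dot p=h(t,p,v)$ with $p\in\bR^N$, $v\in\bR^m$ and $1\le m<N$. Let $\cU$ be a non-empty open set of points $(t,p,v_{(0)},v_{(1)},\dots)$ and $y$ an $m$-tuple of functions on $\cU$. Suppose that $p$ is a function of $t$, $v$ and finitely many $D^jy$. Then there are $t$, $p$ and a regular curve $v(\sigma)$, with $(t,p,v(\sigma))$ in the projection of $\cU$, such that $h(t,p,v(\sigma))$ stays in an affine subspace of dimension $m+1$.
\end{lem}
\begin{proof}
Write $y_{[k]}=(t,y,Dy,\dots,D^ky)$. We shall repeatedly shrink $\cU$ so that finitely many given lists of functions have constant rank. Each member of such a list is then locally a function of any maximal independent sublist.

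By hypothesis, for some $k$ the rank of $(y_{[k]},p)$ exceeds that of $y_{[k]}$ by at most $m$. So on some open subset
$$p=\Phi(y_{[k]},\bar p),$$
where $\bar p$ consists of $a\le m$ of the components of $p$. Among all such formulae, on all non-empty open subsets, choose one with $a$ minimal and then with $k\ge0$ minimal. We may assume that the components of $\Phi$ corresponding to $\bar p$ are $\bar p$ itself. Applying $D$ gives
\begin{equation}\label{DPhi}
h=\Phi_{\bar p}\,D\bar p+\Phi_{y_{(k)}}D^{k+1}y+\Phi_0(y_{[k]},\bar p).
\end{equation}

Shrink $\cU$ so that $(y_{[k+1]},\bar p)$ and $(y_{[k+1]},\bar p,v)$ have constant rank. If the ranks differ, a level set of the first list contains a curve along which $v$ is regular. Along it $t$ and $p$ are constant, and by \eqref{DPhi} $h$ stays in an affine subspace of dimension $a\le m$. The lemma then holds.

Otherwise, after shrinking, $v$ is a function of $(y_{[k+1]},\bar p)$. Since $D\bar p$ is a function of $(t,p,v)$, induction shows that $v_{(l)}$ is a function of $(y_{[k+1+l]},\bar p)$ for every $l$. Shrink again so that each $y_{[j]}$, $j\le k+1$, has constant rank.

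We claim that $y_{[k+1]}$ is independent. If not, take the least $j$ for which $y_{[j]}$ is dependent. Locally, some $D^jy^i$ is a function of the other members of $y_{[j]}$. By differentiation, each $D^{j'}y^i$ is a function of $t$, of $y^i,\dots,D^{j-1}y^i$ and of the derivatives of order at most $j'$ of the other $m-1$ components. So the $m(l+1)$ independent functions $v_{(0)},\dots,v_{(l)}$ depend on at most $(m-1)l+\text{const}$ functions. This is absurd for large $l$, and the claim follows. By the minimality of $a$, the list $(y_{[k+1]},\bar p)$ is independent too.

Some column $V=\p\Phi/\p y^i_{(k)}$ is non-zero at some point of $\cU$. Otherwise $k$ could be lowered or, if $k=0$, $p$ would locally be a function of $(t,\bar p)$, although $a<N$. From that point, follow a curve on which $D^{k+1}y^i$ grows with unit speed and the other members of $(y_{[k+1]},\bar p)$ are constant. Then $t$ and $p$ are constant. By \eqref{DPhi}, $h$ stays in a translate of $\operatorname{im}\Phi_{\bar p}+\bR V$, which has dimension at most $m+1$, and its velocity lies in $V+\operatorname{im}\Phi_{\bar p}$. The $\bar p$-components of $V$ vanish, while those of $\Phi_{\bar p}$ form the identity matrix. Hence this velocity is non-zero, and $v$ is regular along the curve.
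\end{proof}

\subsection{Generic systems}

\begin{theo}\label{exact}
Let $r=1$ and let $\nu=\nu(N,M)$ be as in \eqref{nu}.
\begin{itemize}
\item[(i)] For every $f$, if $\cC$ is a single point at which $f_u$ has maximal rank, then the Pontryagin system is represented along $\cC$ with $\nu$ auxiliary variables.
\item[(ii)] For $f$ in a residual subset of $C^\infty(\bR^{1+N+M},\bR^N)$, no Lagrangian with fewer than $\nu$ auxiliary variables represents the Pontryagin system along any $\cC$.
\end{itemize}
\end{theo}
\begin{proof}
At a point as in (i), some $d=\max\{0,M-N\}$ of the coordinates of $u$ recover the controls. So (i) follows from Theorem \ref{one} and Proposition \ref{half}.

We turn to (ii). Without auxiliary variables, the image of $\iota^*$ consists of functions independent of $p$, so $\iota^*$ is not surjective. We may therefore assume that $m:=\nu-1\ge1$. Then $m\le M-N$ and $2m<N$.

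\smallskip
{\it Degenerate jets.} Let $l=N^2$. Call the $l$-jet at a point of a map $h:\bR^m\to\bR^N$ {\it degenerate} if, for some regular curve $v(\sigma)$ through that point, the first $l$ derivatives of $h(v(\sigma))$ at the point lie in a linear subspace of dimension $m+1$. We may parameterise the curve by one of the coordinates of $v$. Its $l$-jet then depends on $(m-1)l$ parameters, and the subspace on at most $N^2/4$. For a fixed curve and subspace, degeneracy imposes $l(N-m-1)\ge lm$ independent linear conditions on the jet of $h$. So the degenerate jets form a semialgebraic set of codimension at least $l-N^2/4>0$. They are therefore zeros of some non-zero polynomial $\Delta_0$.

\smallskip
{\it The genericity condition.} Split $u=(u',v,u'')$, with $u'\in\bR^N$ and $v\in\bR^m$, and put $J=\det f_{u'}$. At a point $(t,x,u,p)$ with $J\ne0$, fix $t,x,u'',p$ and let $u'=u'(v)$ vary so that $f$ stays constant. Consider the map
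$$v\longmapsto-f_x\big(t,x,u'(v),v,u''\big)^Tp .$$
Its $l$-jet is a polynomial in $J^{-1}$, $p$ and the partial derivatives of $f$ of order at most $l+1$. Every map $h(v)$ arises in this way: take $f=u'+(x\cdot h(v),0,\dots,0)$, $x=0$ and $p=(-1,0,\dots,0)$.

Composing with $\Delta_0$ and multiplying by a high power of $J$, we get a non-zero polynomial $\Delta$ in $p$ and the derivatives of $f$. Where $\Delta\neq0$, we have $J\ne0$ and the above jet is not degenerate. Choose a countable dense set of points $(t,x,u,p)$ for which $\Delta(p,\cdot)$ is not the zero polynomial. At each of them, $\Delta\ne0$ is an open and dense condition on $f$. Hence, for a residual set of $f$, the open set $\{\Delta\ne0\}$ is dense.

\smallskip
{\it The contradiction.} Take such an $f$, and suppose that $L$ represents the Pontryagin system with at most $m$ auxiliary variables. The identity $f_u^Tp=-\iota^*L_u$ holds on an open subset of $\cE$. Choose a smooth local solution, with state $\bar x(t)$ and control $\bar u(t)$, whose jets lie in this subset and satisfy $\Delta\ne0$.

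Set $x=\bar x(t)$ and $u''=\bar u''(t)$, and determine $u'=u'(t,v)$ near $\bar u'(t)$ from the equation $f=d\bar x/dt$. This restricts the Pontryagin system to a system $\dot p=h(t,p,v):=-f_x^Tp$, compatibly with $D$. On a non-empty open set $\cU$ of its jets we have $\Delta\ne0$ and
$$p=-(f_{u'}^T)^{-1}L_{u'}\big(t,\bar x_{(j)}(t),D^jY,u\big).$$
Since $L$ contains no derivatives of $u$, the right hand side is a function of $t$, $v$ and the $D^jY$. Add zero components to $Y$ if it has fewer than $m$. Lemma \ref{ruled} then gives a degenerate jet at a point where $\Delta\ne0$, a contradiction.
\end{proof}

\section{Higher order constraints and the maximum principle}\label{S7}

\subsection{Systems with few controls}
When $2M<N$, more than half of the state equations can be written without $u$. These may be differentiated freely, which gives another way of carrying out step (c).

\begin{theo}\label{higher}
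Let $r\ge1$ and $2M<N$. Suppose that $K$ is convex and that $u\mapsto f(t,X,u)$ embeds $K$ for all $(t,X)$. Then, along any $\cC$, the Pontryagin system is represented by a Lagrangian with one auxiliary variable. It is defined for all control values, and at the jets in $\iota(\cC)$ it satisfies
\begin{equation}\label{eq}
\cP(\omega)=\cH(\omega)-\cH(u)\qquad\text{for all }\omega\in K .
\end{equation}
\end{theo}
\begin{proof}
{\it Choice of $b$.} The matrix $f_u$ is injective on a convex neighbourhood of the projection of $\cC$ to the space of the $(t,X,u)$. So there is an invertible matrix $\Theta(t,X,u)$ on that neighbourhood whose first $M$ columns are $f_u$. The block diagonal matrix $S=\operatorname{diag}(\kappa^{j-r+1}\Theta R)_{0\le j<r}$ satisfies the hypothesis of Lemma \ref{rot}, with
$$(\Lambda\Xi)_j=\Omega\,\Xi_j-\Xi_{j+1},\qquad\Xi_r:=0 .$$
Over $\mathbb C$, the matrix $\Lambda$ has one Jordan block for each eigenvalue of $\Omega$, and the component of $a=(0,\dots,0,c_0)$ in each block generates that block. So $a,\Lambda a,\dots,\Lambda^{n-1}a$ is a basis. Fix $\kappa$ so large that
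$$c=Sa=(0,\dots,0,b),\qquad b:=\Theta Rc_0,$$
is cyclic, and apply Sect.\ \ref{stepa} with $d=0$.

The last two coordinates of $Rc_0$ never vanish together, and $N-M\ge2$. So $Rc_0$ and the first $M$ coordinate vectors extend to a basis depending smoothly on $t$. Applying $\Theta$, we extend $b$ and the columns of $f_u$ to a basis over $\cR$. Split the dual basis into groups of rows $\alpha_0,\alpha_1,\alpha_2,\alpha_3$, of sizes $1$, $M$, $M$ and $N-2M-1$, with $\alpha_0$ dual to $b$ and $\alpha_1$ dual to $f_u$. In particular $\alpha_2f_u=0$ and $\alpha_3f_u=0$.

\smallskip
{\it A basis of linear forms.} Put
$$\bar e:=x_{(r)}-f(t,X,\upsilon),\qquad e_1:=\alpha_1e,\qquad e_2:=\alpha_2\bar e,\qquad e_3:=\alpha_3\bar e .$$
Their components lie in $I$, and $e_2$, $e_3$ do not contain $u$. Since $\delta\bar e=\delta e-f_u\delta\upsilon$, we have $\ve_i:=\delta e_i=\alpha_i\delta e$ for $i=1,2,3$.

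Let $\Xi:=\delta X$ and $\chi:=c^\vee\cdot\Xi$. Then $\nabla\Xi=(0,\dots,0,\delta e)$, and this equals $c\,\alpha_0\delta e$ modulo the $\ve_i$. By Lemma \ref{cyc}(ii), the square operator $\xi\mapsto(\chi,\ve_1,\ve_2,\ve_3)$ has a left inverse. By Lemma \ref{square}, the operator
$$U:(\xi,\zeta)\longmapsto(\chi,\ve_1,\ve_2,\ve_3,\zeta)$$
is a change of basis.

Taking adjoints in Lemma \ref{cyc}(i) gives $P^*c=1$ and $P^*\nabla\Xi=-F^*\chi$. This has two consequences. First, $-F^*\chi=\alpha_0\delta e$ modulo the $\ve_i$. So $\delta g$ generates the same module as
\begin{equation}\label{gens}
\delta\varphi,\qquad F^*\chi,\qquad\ve_1,\qquad\ve_2,\qquad\ve_3 .
\end{equation}
Second, the Euler-Lagrange expression of $L_0$ with respect to $z$, which is $P^*(0,\dots,0,e)$, has linearisation $-F^*\chi$.

\smallskip
{\it The Lagrangian.} Write the Jacobi operator of $L_0$ as $U^*\cB U$, where $\cB$ is self-adjoint, with blocks indexed by $\chi,1,2,3,\zeta$. We have just seen that the only non-zero block in the row $\zeta$ is $\cB_{\zeta\chi}=-F^*$. Hence the only non-zero block in the column $\zeta$ is $\cB_{\chi\zeta}=-F$. Define
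\begin{equation}\label{L2}
L:=\Pi\cdot e+e_1\cdot\big(e_2-\cB_{12}e_2-\cB_{13}e_3\big)+\tfrac12|e_3|^2-\tfrac12\sum_{i,j=2}^3e_i\cdot\cB_{ij}e_j .
\end{equation}
Then $L\in L_0+I^2$. Only $e_2$ and $e_3$ are differentiated, so $L$ contains no derivatives of $u$. At a jet in $\iota(\cC)$, the functions $e_2$, $e_3$ and their total derivatives vanish, whatever control value is inserted in $L$. Only the first term of \eqref{L2} survives, and \eqref{eq} follows.

The equation $\delta E(L)=0$ is equivalent to the vanishing of
\begin{gather*}
J_\zeta=-F^*\chi,\qquad J_\chi=-F\zeta+\cB_{\chi\chi}\chi+\sum_i\cB_{\chi i}\ve_i,\\
J_1=\cB_{1\chi}\chi+\cB_{11}\ve_1+\ve_2,\qquad J_2=\cB_{2\chi}\chi+\ve_1,\qquad J_3=\cB_{3\chi}\chi+\ve_3 .
\end{gather*}
The components of $E(L)$ lie in $I$, so each of these forms is an $\cR[D]$-combination of \eqref{gens}. Among the forms \eqref{gens}, only $\delta\varphi$ involves $\zeta$, and it does so through the monic operator $F$. Comparing the terms in $\zeta$, we see that the coefficient of $\delta\varphi$ is $0$ in $J_1,J_2,J_3$ and is $-1$ in $J_\chi$. Comparing next the terms in $\chi$, we see that each $\cB_{i\chi}$ is a left multiple of $F^*$.

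Now $J_\zeta=0$ gives $F^*\chi=0$, and hence $\cB_{i\chi}\chi=0$. Then $J_2=0$ and $J_3=0$ give $\ve_1=0$ and $\ve_3=0$. After that, $J_1=0$ gives $\ve_2=0$, and $J_\chi=0$ gives $\delta\varphi=0$. Proposition \ref{crit} completes the proof.
\end{proof}

\subsection{The Principle of Minimal Labour and the maximum principle}
Consider the Mayer problem for \eqref{sys}, with $X(0)$ fixed and a smooth terminal cost $C(X(T))$. Let $L$ represent the Pontryagin system along $\cC$. We call a solution of its Euler-Lagrange equations on $[0,T]$ {\it adapted} if its jets lie in $\iota(\cC)$, it has the prescribed $X(0)$, and the corresponding adjoint curve satisfies $\bp(T)=-\p C/\p X$. For the Lagrangians \eqref{L1} and \eqref{L2}, the last condition is
$$z_{(j)}(T)=-\nabla^jc\cdot\frac{\p C}{\p X},\qquad 0\le j<n .$$

\begin{cor}
{\rm(i)} For a smooth homotopy of adapted solutions, with parameter $\sigma\in[0,1]$ and costs $C_\sigma$,
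$$C_1-C_0=-\int_0^1\!\!\int_0^T\frac{\p\cP}{\p u}\cdot\frac{\p u}{\p\sigma}\,dt\,d\sigma .$$
{\rm(ii)} Let $L$ be the Lagrangian of Theorem \ref{one} or of Theorem \ref{higher}. If the control $u_o$ of an adapted solution is optimal among the measurable controls with values in $K$, then
$$\cP(\omega)\le\cP(u_o(t))\qquad\text{for all }t\in[0,T]\text{ and }\omega\in K .$$
For the Lagrangian of Theorem \ref{higher}, this is equivalent to Pontryagin's maximum condition.
\end{cor}
\begin{proof}
Along the homotopy, $\frac{d}{dt}(\bp\cdot\p_\sigma X)=\cH_u\cdot\p_\sigma u$. Integrating, and using the boundary conditions and (2) of Definition \ref{def}, we get (i). The classical maximum principle with free endpoint \cite{PBGM}, applied to the first order form of \eqref{sys}, states that $\cH(\omega)\le\cH(u_o(t))$ for all $\omega\in K$ and almost all $t$. By continuity this holds for all $t$. So (ii) follows from \eqref{ineq} and \eqref{eq}.
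\end{proof}

\section{Two basic examples and some final remarks}\label{S8}

\subsection{$N$ integrators with one auxiliary variable}
Consider $\dot x=u$ in $\bR^N$, $N\ge2$, on a compact interval of positive times. The proof of Theorem \ref{one} uses only the positivity of $G$, the invertibility of $\Sigma$ and the two cyclicity conditions. Here these can be met without rotations. Number the components from $0$ to $N-1$ and take $s=t$ and $b_j=t^j/j!$. Then $G=\Id$, $\Sigma=t\Id$, $\widetilde\nabla=\nabla=D$, $\beta=\pm b$ and
$$\gamma_j=\frac{(-t)^{N-1-j}}{(N-1-j)!},\qquad\Pi_j=\sum_{i=j}^{N-1}\frac{(-t)^{i-j}}{(i-j)!}\,z_{(i)},$$
where $\gamma_j$ and $\Pi_j$ are the components of $\gamma$ and $\Pi$. Formula \eqref{L1} becomes
$$L=\Pi\cdot(\dot x-u)+\tfrac12\big|\gamma\,z_{(N)}-t(\dot x-u)\big|^2+\tfrac12\,t^4\big(b\cdot(\dot x-u)\big)^2 .$$
Its $N+1$ Euler-Lagrange equations are equivalent to $\dot x=u$ and $z_{(N)}=0$. The $N$ constant adjoint variables appear as the coefficients of the polynomial $z=\sum p_jt^j/j!$.

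\subsection{A system that needs two auxiliary variables}
Consider the system
$$\dot x_1=u_1+v\,x_1+v^2x_2+v^3x_3,\qquad\dot x_2=u_2,\qquad\dot x_3=u_3,$$
with the four controls $u_1,u_2,u_3,v$. Its adjoint equation is $\dot p=-p_1(v,v^2,v^3)$. For $p_1\ne0$ the right hand side describes a twisted cubic, which has no planar arc. By Lemma \ref{ruled}, used as in the proof of Theorem \ref{exact}, no Lagrangian with one auxiliary variable represents the Pontryagin system, however high its order. By Proposition \ref{half}, two are enough.

\subsection{Final remarks}
What is saved here is the number of unknown functions, and it is paid for in order: $z$ satisfies an equation of order $Nr$. Our Lagrangians depend on time and on the compact set $\cC$. Nothing is claimed about their solutions far from $\iota(\cC)$, or about discontinuous controls. The lower bound concerns Lagrangians that satisfy both conditions of Definition \ref{def}.

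Two questions remain open. For $r\ge2$ and $2M\ge N$, we do not know the exact number in general. For $r=1$ and $N/2\le M\le N$, the maximum condition given by \eqref{ineq} may be weaker than Pontryagin's, and we do not know whether one auxiliary variable can always give the equality \eqref{eq}.

\end{document}
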